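# Sparse Q-learning without Bellman Completeness: Mirror Descent on Pairs of Features under Pushforward Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper reduces episodic reinforcement learning, including exploration, to online linear optimization over pairs of features. We assume finitely many actions and bounded pushforward coverability, a condition on the dynamics that does not involve the features. The resulting Q-learning method competes with every policy whose action values and state values are both linear in known features with weights of bounded norm. It needs no linear transition model, Bellman completeness, action gap, exploratory policy or simulator. For $l_1$-bounded weights on $d$ bounded features, it runs in polynomial time, and its number of episodes depends on $d$ only logarithmically. When the optimal policy is representable in this way, the number of episodes scales with the accuracy as $\epsilon^{-4}$, up to logarithms. This exponent is optimal among bounds that are polylogarithmic in $d$. The reduction also covers kernels and the nuclear norm. Finally, we give a problem that the method solves in polylogarithmically many episodes, but on which any learner that selects features one at a time needs nearly $d$ selections or episodes.

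---

Mahadevan and Liu [ML12] proposed building reinforcement learning (RL) on *mirror descent*, so that a value function could be learned cheaply when it is a sparse combination of many features. Their analysis concerns the evaluation of a fixed policy, as does the finite-sample theory of $l_1$-regularized temporal-difference learning [GLMH11]. The corresponding question for control is harder. If only the values of one good policy are known to be sparse, can an agent explore and match that policy in polynomial time, using a number of episodes logarithmic in the number of features?

Earlier answers assume much more than sparse values. Hao et al. [HLSW21] require sparse linear dynamics and an exploratory policy. Golowich, Moitra and Rohatgi [GMR24a] dispense with the exploratory policy, but the rewards and transition probabilities must still be linear. Recent efficient methods for dense features [MRO26, LBC26] assume Bellman completeness. If only $Q^*$ and $V^*$ are linear, learning is statistically possible [DKL+21], but it takes superpolynomial time unless NP = RP [KLLM22]. Some further condition is therefore needed.

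We use *pushforward coverability*. Under a version of this condition, Xie and Jiang [XJ21] learn from realizability alone, given exploratory data and time to compare all pairs of candidate functions. Mhammedi, Foster and Rakhlin [MFR24] explore under it with a more efficient method, but they need simulator resets, together with either an action gap or realizability for all policies.

We answer the question affirmatively under pushforward coverability, in the ordinary episodic model (Theorems 1 and 2). To our knowledge, no earlier polynomial-time method attains logarithmic dependence on $d$ under these assumptions. Two restrictions should be kept in mind. We need features for state values as well as action values, so our assumptions are incomparable with those of [GMR24a]. Also, in the sparse case our cost per step is polynomial in $d$, whereas [ML12] aimed at linear cost. Section 4 shows an obstacle to cheaper methods.

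## 1 Technical Background

### 1.1 Reinforcement Learning

An episodic Markov decision process (MDP) has $H$ stages, disjoint countable state sets $S_1,\dots,S_H$, a terminal set $S_{H+1}$ with one element, and $A$ actions. Taking action $a$ in $s\in S_h$ produces an *outcome* $o=(r,s')\in\{0,1\}\times S_{h+1}$ with unknown probability $P(o|s,a)$. Rewards in $[0,1]$ reduce to this case by randomized rounding. The values of a Markov policy $\pi$ satisfy

$$Q^\pi(s,a)=E[r+V^\pi(s')\mid s,a],\qquad 0\le V^\pi(s)\le\max_aQ^\pi(s,a),\tag{1}$$

with $V^\pi=0$ on $S_{H+1}$. The optimal values are $Q^*$ and $V^*$.

**Definition 1** [XJ21, MFR24]: The MDP has *pushforward coverability* at most $C$ if, for every $h$,

$$\sum_{s'\in S_{h+1}}\ \sup_{s\in S_h,\,a}P(s'|s,a)\le C.$$

A transition matrix of rank $m$ satisfies this with $C=m$, as one sees by expanding its rows in a barycentric spanner. Its factors may be unknown and unrelated to the agent's features. The condition does not make exploration trivial: a combination lock has $C=2$.

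Fix a norm $\|\cdot\|$ on weights in $\mathbb R^d$, and let $X$ be the unit ball of its dual norm. After rescaling, $\|w\|_2\le\|w\|$ for all $w$. Let $\kappa$ be the Euclidean radius of $X$. The agent has features $\phi(s,a)\in X$ and $\chi(o)\in X$. In the sparse case, $\|\cdot\|$ is the $l_1$ norm and $X=[-1,1]^d$.

**Definition 2:** Let $B\ge1$. A policy $\pi$ is *$(B,\zeta)$-representable* if for each $h$ there are $w_h^\circ,\theta_h^\circ$ of norm at most $B$ such that, for all $s\in S_h$, $s'\in S_{h+1}$, $a$ and $r$,

$$|Q^\pi(s,a)-\langle w_h^\circ,\phi(s,a)\rangle|\le\zeta,\qquad |r+V^\pi(s')-\langle\theta_h^\circ,\chi(r,s')\rangle|\le\zeta .$$

In the sparse case, one obtains $\chi$ from ordinary state features by appending $r$ as a coordinate, which increases $B$ by one. Nothing is assumed about the values of other policies.

### 1.2 Online Convex Optimization

We use the following bound for projected gradient ascent started at $0$ [Zin03]. On a convex set of Euclidean radius $\kappa$, with $n$ linear payoffs of Euclidean norm at most $g$ and step size $\kappa/(g\sqrt n)$, the regret is at most $\kappa g\sqrt n$. The payoffs may depend on the iterates.

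The statistical role of the geometry is captured by one object. Write $\langle Z,G\rangle=\mathrm{tr}(Z^TG)$.

**Definition 3:** A *pair learner* with constant $D\ge1$ is a deterministic online algorithm that is given a number of rounds $n$. In round $i$ it outputs a $d\times d$ matrix $Z_i$ with $|x^TZ_ix'|\le1$ for all $x,x'\in X$. It then receives a payoff $G_i\in\mathrm{conv}\{xx'^T:x,x'\in X\}$. It guarantees

$$\sum_{i=1}^n\langle\theta w^T-Z_i,\,G_i\rangle\le\sqrt{Dn}\qquad\text{whenever }\|\theta\|,\|w\|\le1.\tag{2}$$

Section 2.1 obtains pair learners from mirror descent.

## 2 Proposed Framework: Pairwise Mirror Descent Q-learning

The method takes as input $B$, a number of episodes $T$, and an exploration rate $\rho\in(0,1]$. Set

$$\iota=\ln(5HT),\quad \zeta=BT^{-1/4},\quad R=B^2\iota\sqrt{DT},\quad\beta=\frac{80AR}{\rho},\quad K=\lceil9\kappa^2T\rceil .$$

We write $\mathrm{avg}_k$ for the average over $k=1,\dots,K$, and $x_+=\max(x,0)$. Each stage separately maintains:

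- two pair learners for $T$ rounds, with current outputs $M$ and $N$;
- a scalar $\lambda\in[0,1]$, initially $0$;
- a list of past outcome features $y_i$ and Q-learning targets $b_i$.

The list defines the convex set

$$\Theta=\Big\{\theta:\ \|\theta\|\le B,\ \ \sum_i(\langle\theta,y_i\rangle-b_i)_+^2\le\beta\Big\}.\tag{3}$$

This constraint is one-sided. The targets need not be close to any linear function, which is why completeness is unnecessary.

---

**Algorithm 1** Optimistic Forecast at $(s,a)$

Use $M,N,\lambda,\Theta$ from the stage of $s$, and set $z_1=0$. For $k=1,\dots,K$:

1. With a fixed deterministic solver, find $\theta_k\in\Theta$ such that
$$\langle\theta_k,z_k\rangle\ge\max\Big\{0,\ \max_{\theta\in\Theta}\langle\theta,z_k\rangle-\tfrac1T\Big\}.$$
2. Set $u_k=M\phi(s,a)-Nz_k-\lambda\theta_k/B$.
3. Let $z_{k+1}$ be the Euclidean projection of $z_k+\kappa u_k/(3\sqrt K)$ onto $X$.

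Return $q(s,a)=\mathrm{avg}_k\langle\theta_k,z_k\rangle$ and the list $(\theta_k,z_k)_{k\le K}$.

---

**Algorithm 2** Pairwise Mirror Descent Q-learning

For each episode $t=1,\dots,T$:

1. For $h=1,\dots,H$, compute $q(s_h,a)$ for every $a$, and set $v_h=\max_aq(s_h,a)$. With probability $\rho$ take a uniformly random action $a_h$, and otherwise take the first maximizing action. Observe $o_h=(r_h,s_{h+1})$.
2. Set $v_{H+1}=0$.
3. For each stage $h$, let $\phi=\phi(s_h,a_h)$ and $y=\chi(o_h)$, and let $(\theta_k,z_k)$ be the list returned at $(s_h,a_h)$.
   - Give the learner for $M$ the payoff $\frac12\mathrm{avg}_k\,(y-z_k)\phi^T$.
   - Give the learner for $N$ the payoff $-\frac12\mathrm{avg}_k\,(y-z_k)z_k^T$.
   - With $g=-\frac1{2B}\mathrm{avg}_k\langle\theta_k,y-z_k\rangle$, replace $\lambda$ by $\lambda+g/\sqrt T$, clipped to $[0,1]$.
   - Append $(y,\ r_h+v_{h+1})$ to the list.

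---

By induction, all targets are nonnegative, so $0\in\Theta$ and $0\le q\le B$. The data held at the start of episode $t$ define functions $q^t(s,a)$ and $v^t(s)=\max_aq^t(s,a)$ at all states, with $v^t=0$ on $S_{H+1}$. Let $\hat\pi_t$ be the greedy policy for $q^t$.

The vector $z_k$ is a forecast of $y$. Consider the error $\langle w^\circ,\phi\rangle-\langle\theta^\circ,z_k\rangle$. It is linear in the observed vectors $\phi$ and $z_k$. Up to $2\zeta$, it is also the conditional mean of $\langle\theta^\circ,y-z_k\rangle$. The learners $M$ and $N$ make $y-z_k$ nearly uncorrelated with $\phi$ and $z_k$. The error is then nearly uncorrelated with itself, and hence small. The scalar $\lambda$ prevents the forecasts from being biased in the optimistic directions $\theta_k$.

Forecasting against tests chosen by a no-regret learner comes from defensive forecasting and approachability [VTS05, ABH11], and is related to multicalibration [HKRR18]. The inner loop approximately solves an expected variational inequality in the sense of [ZAT+25].

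### 2.1 Choice of Bregman Divergence

**Sparse weights.** The entrywise $l_1$ norm of $\theta w^T$ is $\|\theta\|_1\|w\|_1$. We can therefore use entropic mirror descent over the $2d^2$ signed matrix entries [KW97]. If $F$ is the sum of past payoffs, the link function is

$$Z_{jk}=\frac{\sinh(\alpha F_{jk})}{\sum_{j',k'}\cosh(\alpha F_{j'k'})},\qquad\alpha=\sqrt{2\ln(2d^2)/n}.$$

The exponential-weights regret bound $\ln(2d^2)/\alpha+\alpha n/2$ [CL06] gives $D=2\ln(2d^2)$.

**Euclidean weights and kernels.** Projected gradient ascent on the Frobenius unit ball gives $D=1$.

**Nuclear norm.** Suppose the features are $m\times m$ matrices of spectral norm at most one. After rearranging entries, $xx'^T$ and $\theta w^T$ are Kronecker products. The spectral and nuclear norms are multiplicative under these products, so matrix exponential weights [AK07] gives $D=O(\log 2m)$.

### 2.2 Computational Cost

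An episode uses $2H$ pair-learner updates and $HAK$ iterations of Algorithm 1. In all three examples, $\kappa\le\sqrt d$. The set $\Theta$ has an explicit separation oracle and contains every $\theta$ with $\|\theta\|\le T^{-1/2}$, so the ellipsoid method solves step 1 of Algorithm 1 in polynomial time. The total cost is thus $\mathrm{poly}(d,T,H,A,B)$ arithmetic operations.

In the Euclidean case, $\kappa=1$, and all vectors can be kept in the span of the features seen so far. The method then uses only inner products, and both it and its analysis apply to infinite-dimensional kernels.

## 3 Convergence Analysis

Throughout this section, the MDP has pushforward coverability at most $C$, the pair learners have constant $D$, and $T$ is large enough that

$$\eta:=\iota\sqrt{CA}\,(D/T)^{1/4}\le1 .$$

In particular, $T\ge D$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithmic factors in the displayed parameters. Recall that $\zeta=BT^{-1/4}$.

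**Theorem 1** Run Algorithm 2 with $\rho=\sqrt\eta$. The initial states may be chosen adversarially from the past. For every $(B,\zeta)$-representable policy $\pi$,

$$E\sum_{t=1}^T\Big(V^\pi(s_1^t)-\sum_{h=1}^Hr_h^t\Big)=O(HBT\sqrt\eta)=\tilde O\big(HB\,(CA)^{1/4}D^{1/8}\,T^{7/8}\big).$$

Theorem 1 makes no assumption about the optimal values. If they are representable, a better rate holds.

**Theorem 2** Suppose an optimal policy is $(B,\zeta)$-representable and the initial states are i.i.d. Run Algorithm 2 with $\rho=1/(H+1)$, and draw $\hat\pi$ uniformly from $\hat\pi_1,\dots,\hat\pi_T$. Then, for a fresh initial state $s_1$,

$$E\big[V^*(s_1)-V^{\hat\pi}(s_1)\big]=O\big(H^2B\,\eta\sqrt\iota\big).$$

**Corollary 1** Suppose the features lie in $[-1,1]^d$, the initial states are i.i.d., the pushforward coverability is at most $C$, and an optimal policy is $(B,0)$-representable in the $l_1$ norm. For $\epsilon\in(0,1]$, Algorithm 2 finds a policy of expected suboptimality at most $\epsilon$ from

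$$\tilde O\big(H^8B^4C^2A^2\log(2d)/\epsilon^4\big)$$

episodes, in time polynomial in $d,H,B,C,A$ and $1/\epsilon$.

The corollary follows from Theorem 2 and Sections 2.1 and 2.2. We prove the theorems through four lemmas. When a stage $h$ is fixed, $s_t,a_t,o_t,\phi_t,y_t$ and $(\theta_{t,k},z_{t,k})$ denote its quantities in episode $t$. We also put $\bar\theta_t=\mathrm{avg}_k\theta_{t,k}$. By convexity, $\bar\theta_t$ belongs to the set $\Theta$ used in episode $t$.

### 3.1 Forecast Errors and Optimism

**Lemma 1** At each stage, on every run, and for all $\theta,w$ of norm at most $B$,

$$\sum_t\mathrm{avg}_k\big(\langle w,\phi_t\rangle-\langle\theta,z_{t,k}\rangle\big)\langle\theta,y_t-z_{t,k}\rangle\le7B^2\sqrt{DT},\tag{4}$$

$$\sum_t\big(q^t(s_t,a_t)-\langle\bar\theta_t,y_t\rangle\big)\le7B\sqrt{DT}.\tag{5}$$

**Proof:** Each of the three terms of $u_k$ has norm at most one, so $\|u_k\|_2\le3$. The gradient-ascent bound gives

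$$\mathrm{avg}_k\langle u_k,y-z_k\rangle\le3\kappa/\sqrt K\le T^{-1/2}\qquad\text{for every }y\in X.$$

The payoffs earned by $M$, $N$ and $\lambda$ in an episode sum to $\frac12\mathrm{avg}_k\langle u_k,y_t-z_k\rangle$. Their total over all episodes is therefore at most $\sqrt T/2$.

The payoffs are admissible, because $(y_t-z_k)/2\in X$ and $|g|\le1$. So each of the three learners has regret at most $\sqrt{DT}$, and any fixed triple of comparators earns at most $\frac72\sqrt{DT}$. The triple $(\theta w^T/B^2,\ \theta\theta^T/B^2,\ 0)$ gives (4), and the triple $(0,0,1)$ gives (5). ∎

Fix a $(B,\zeta)$-representable policy $\pi$. Define the *shortfall* by

$$\sigma_h^t=\max_a\big(Q^\pi(s_h^t,a)-q^t(s_h^t,a)\big)_+,\qquad\sigma_{H+1}^t=0 .$$

By (1),

$$V^\pi(s_h^t)-v^t(s_h^t)\le\sigma_h^t.\tag{6}$$

**Lemma 2** For every $h$, $\ E\sum_t\sigma_h^t\le2\sqrt{T\beta}$.

**Proof:** Fix $h$ and an episode $t$. For an action $a$, let $z_k(a)$ be the forecasts at $(s_t,a)$, and put

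$$e_k(a)=\langle w_h^\circ,\phi(s_t,a)\rangle-\langle\theta_h^\circ,z_k(a)\rangle,\qquad m_h^t=\max_a|\mathrm{avg}_k\,e_k(a)|.$$

Let $W_t$ be the $t$-th summand of (4) for $(\theta_h^\circ,w_h^\circ)$, so that $|W_t|\le4B^2$. Let $\mathcal H_t$ be the history through $s_t$. By (1) and Definition 2,

$$E[\langle\theta_h^\circ,y_t\rangle\mid\mathcal H_t,\,a_t=a]=\langle w_h^\circ,\phi(s_t,a)\rangle+c_a,\qquad|c_a|\le2\zeta.$$

Hence

$$E[W_t\mid\mathcal H_t,\,a_t=a]=\mathrm{avg}_k\,e_k(a)\big(e_k(a)+c_a\big)\ge\tfrac12\big(\mathrm{avg}_k\,e_k(a)\big)^2-2\zeta^2.$$

Every action has probability at least $\rho/A$, so $E[W_t|\mathcal H_t]\ge\frac\rho{2A}(m_h^t)^2-2\zeta^2$.

By the Azuma–Hoeffding inequality, $\sum_t(E[W_t|\mathcal H_t]-W_t)\le6B^2\sqrt{T\iota}$ except with probability at most $e^{-\iota}\le1/(HT)$. Combining this with (4) and $T\zeta^2\le R$ gives $\sum_t(m_h^t)^2\le30AR/\rho$. Thus, with probability at least $1-1/T$,

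$$\sum_t(m_h^t+3\zeta)^2\le\frac{60AR}\rho+18R\le\beta\qquad\text{for all }h.\tag{7}$$

On this event, we show by backward induction on $h$ that

$$\sum_t(\sigma_h^t+\zeta)^2\le\beta.\tag{8}$$

For $h=H+1$, this says $T\zeta^2\le\beta$. Suppose (8) holds at $h+1$. By Definition 2 and (6),

$$\langle\theta_h^\circ,y_t\rangle-r_h^t-v^t(s_{h+1}^t)\le\sigma_{h+1}^t+\zeta.$$

So $\theta_h^\circ$ lies in the stage-$h$ set $\Theta$ in every episode. Step 1 of Algorithm 1 now gives, for every $a$,

$$q^t(s_t,a)\ge\mathrm{avg}_k\langle\theta_h^\circ,z_k(a)\rangle-\tfrac1T\ge Q^\pi(s_t,a)-m_h^t-\zeta-\tfrac1T.$$

Since $1/T\le\zeta$, we have $\sigma_h^t\le m_h^t+2\zeta$, and (7) gives (8) at $h$.

On the event (7), Cauchy–Schwarz gives $\sum_t\sigma_h^t\le\sqrt{T\beta}$. We always have $\sigma_h^t\le B+\zeta\le2B$, so the complementary event contributes at most $2B\le\sqrt{T\beta}$ to the expectation. ∎

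The induction passes only the fact $\theta_h^\circ\in\Theta$ from one stage to the next. This is why the errors do not grow geometrically with the horizon.

### 3.2 From Past Targets to New Outcomes

Fix a stage. Let $P_t=P(\cdot|s_t,a_t)$, and for $o=(r,s')$ let $b_t(o)=r+v^t(s')$. Both are determined before $o_t$ is drawn. Define

$$\bar L_t(\theta)=\sum_{i<t}\sum_oP_i(o)\big(\langle\theta,\chi(o)\rangle-b_i(o)\big)_+^2 .$$

**Lemma 3** For every $t$, $\ E\,\bar L_t(\bar\theta_t)\le9\beta$.

**Proof:** We use the counting device of [BPS09], which describes a hypothesis by the rounds on which an online learner must be corrected.

For each $i<t$, draw $o_i'\sim P_i$ with fresh randomness that the agent never sees. Let $\mathcal G_i$ be generated by the history just before $o_i$ and by $o_1',\dots,o_{i-1}'$. Given $\mathcal G_i$, the outcomes $o_i$ and $o_i'$ are independent with the same law. Put $f(o)=\langle\bar\theta_t,\chi(o)\rangle$ and

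$$L=\sum_{i<t}\big(f(o_i)-b_i(o_i)\big)_+^2,\qquad L'=\sum_{i<t}\big(f(o_i')-b_i(o_i')\big)_+^2.$$

Then $L\le\beta$ by (3), and $EL'=E\,\bar L_t(\bar\theta_t)$.

Choose $x_0\in X$ and $w_0$ with $\|w_0\|=\langle w_0,x_0\rangle=1$. Let $n=\lceil\sqrt{DT}\rceil$ and $\delta=\sqrt{D/n}$. Start a new pair learner for $n$ rounds, and scan $i=1,\dots,t-1$. If its current output is $Z$, put

$$f_i(o)=B\,\chi(o)^TZx_0\in[-B,B].$$

If $|f(o)-f_i(o)|>B\delta$ for some $o\in\{o_i,o_i'\}$, choose one such $o$ and give the learner the payoff $\mathrm{sign}(f(o)-f_i(o))\,\chi(o)x_0^T$. Otherwise do not update it.

Each update adds more than $\delta$ to the regret against $\bar\theta_tw_0^T/B$. Since $n\delta=\sqrt{Dn}$, (2) shows that fewer than $n$ updates occur. A *script* records the indices of the updates, which of the two outcomes each one used, and the signs. There are at most $(4T+1)^n$ possible scripts.

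Any fixed script defines functions $f_i$, and each $f_i$ is $\mathcal G_i$-measurable. The variables

$$Y_i=\big(f_i(o_i)-b_i(o_i)\big)_+^2,\qquad Y_i'=\big(f_i(o_i')-b_i(o_i')\big)_+^2$$

are then conditionally i.i.d. in $[0,B^2]$. If their conditional mean is $pB^2$, convexity of the exponential gives

$$E\big[e^{(Y_i'-2Y_i)/(3B^2)}\,\big|\,\mathcal G_i\big]\le\exp\big(p(e^{1/3}-1)-p(1-e^{-2/3})\big)\le1.$$

Let $\Gamma$ be the maximum of $\sum_i(Y_i'-2Y_i)$ over all scripts. Summing exponential moments over scripts and applying Jensen's inequality gives

$$E\,\Gamma\le3B^2n\ln(4T+1)\le6R.$$

Now take the script produced by $f$, and put $\Delta=2B^2T\delta^2+nB^2\le4R$. At indices without an update, $f$ and $f_i$ differ by at most $B\delta$ at both outcomes. At the other indices, each loss is at most $B^2$. Therefore

$$L'\le2\sum_iY_i'+\Delta,\qquad\sum_iY_i\le2L+\Delta.$$

It follows that $L'\le2\Gamma+8L+5\Delta$, and so $EL'\le8\beta+32R\le9\beta$. ∎

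The next lemma adapts the coverability potential of [XFB+23]. The target at a given outcome can change arbitrarily between episodes. We handle this by treating the rounded target as part of the outcome.

**Lemma 4** Fix a stage and nonrandom functions $c_1,\dots,c_J\ge0$ of the outcome. Suppose that, for every $t$ and $o$, some $c_j(o)$ is at least $b_t(o)$, and let $\tilde b_t(o)$ be the smallest such value. Then

$$E\sum_tq^t(s_t,a_t)\le E\sum_t\tilde b_t(o_t)+8\sqrt{CJ\iota T\beta}.$$

**Proof:** Let $\mu(o)=\sup_{s,a}P(o|s,a)$, where $s$ ranges over the stage, and ignore outcomes with $\mu(o)=0$. Rewards are binary, so $\sum_o\mu(o)\le2C$. Let $j_t(o)$ be the first index attaining $\tilde b_t(o)$, and define

$$p_t(o,j)=\frac{P_t(o)}{\mu(o)}\mathbf 1\{j=j_t(o)\},\qquad n_t=\sum_{i\le t}p_i,\qquad f_t(o,j)=\big(\langle\bar\theta_t,\chi(o)\rangle-c_j(o)\big)_+ .$$

Write $\int F=\sum_{o,j}\mu(o)F(o,j)$, and take $0/0=0$. Since $p_t\le\min(1,n_t)$,

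$$\frac{p_t^2}{n_t}\le\frac{2p_t}{1+n_t}\le2\ln\frac{1+n_t}{1+n_{t-1}} .$$

The sum over $t$ telescopes, so $\sum_t\int p_t^2/n_t\le4CJ\iota$.

Since $\tilde b_i\ge b_i$ and $f_t\le B$, we also have $\int n_tf_t^2\le\bar L_t(\bar\theta_t)+B^2$. By Lemma 3, this has expectation at most $10\beta$. The vector $\bar\theta_t$ is determined before $o_t$ is drawn, so Cauchy–Schwarz gives

$$E\sum_t\big(\langle\bar\theta_t,y_t\rangle-\tilde b_t(o_t)\big)_+=E\sum_t\int p_tf_t\le\sqrt{40\,CJ\iota T\beta}.$$

Add (5), and note that $7B\sqrt{DT}\le\sqrt{T\beta}$ because $T\ge D$. ∎

### 3.3 Proofs of the Theorems

**Proof of Theorem 1:** The targets lie in $[0,2B]$. Apply Lemma 4 with $J=\lceil1/\rho\rceil$ and $c_j=2Bj/J$, so that $\tilde b_t\le b_t+2B\rho$. Given the history through $s_h^t$, the mean of $q^t(s_h^t,a_h^t)$ is at least $v^t(s_h^t)-B\rho$. Hence

$$E\sum_t\big(v^t(s_h^t)-r_h^t-v^t(s_{h+1}^t)\big)\le3B\rho T+8\sqrt{CJ\iota T\beta}=O\big(BT(\rho+\eta/\rho)\big).$$

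The left side telescopes over $h$. By (6) and Lemma 2, replacing $v^t(s_1^t)$ with $V^\pi(s_1^t)$ costs at most $2\sqrt{T\beta}=O(BT\eta/\rho)$. Setting $\rho=\sqrt\eta$ finishes the proof. ∎

**Proof of Theorem 2:** We round the targets on a geometric scale around their optimal values. This leads to a $(1+1/H)$ recursion like the one for tabular Q-learning in [JABJ18].

Define the excess $x^t(s)=(v^t(s)-V^*(s))_+\in[0,B]$ and the gap $g^t(s)=V^*(s)-Q^*(s,\hat\pi_t(s))\ge0$. Put

$$U_h=E\sum_tx^t(s_h^t),\qquad G_h=E\sum_tg^t(s_h^t),\qquad U_{H+1}=0.$$

Apply Lemma 4 with $J=\lceil2H\ln T\rceil+1\le4H\iota$ and

$$c_j(r,s')=r+V^*(s')+\frac BT\Big(1+\frac1H\Big)^{j-1}.$$

The last term is at least $B$ when $j=J$, so the hypothesis of the lemma holds. Moreover,

$$\tilde b_t(r,s')\le r+V^*(s')+\Big(1+\frac1H\Big)x^t(s')+\frac BT.$$

By (1), we obtain

$$E\sum_t(q^t-Q^*)(s_h^t,a_h^t)\le\Big(1+\frac1H\Big)U_{h+1}+B+8\sqrt{CJ\iota T\beta}.\tag{9}$$

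At the state $s_h^t$, every action has $q^t-Q^*\ge-\sigma_h^t$. For the greedy action, (6) gives

$$q^t-Q^*=v^t-V^*+g^t\ge x^t+g^t-\sigma_h^t.$$

By Lemma 2, the left side of (9) is therefore at least $(1-\rho)(U_h+G_h)-2\sqrt{T\beta}$. Since $1/(1-\rho)=1+1/H$ and $\beta\le160AHR$,

$$U_h+G_h\le\Big(1+\frac1H\Big)^2U_{h+1}+O\big(HBT\eta\sqrt\iota\big).$$

Multiply by $(1+1/H)^{2(h-1)}\in[1,e^2]$ and sum over $h$. This gives $\sum_hG_h=O(H^2BT\eta\sqrt\iota)$.

The suboptimality of $\hat\pi_t$ equals the expected sum of $g^t$ along a trajectory of $\hat\pi_t$. With probability $(1-\rho)^H\ge1/e$, episode $t$ makes no exploratory move and produces such a trajectory. The gaps are nonnegative, so the expected suboptimality of $\hat\pi$ is at most $e\sum_hG_h/T$. ∎

### 3.4 Optimality of the Exponent

A standard Assouad argument shows that no bound polylogarithmic in $d$ can lower the exponent of $\epsilon$ in Corollary 1.

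**Proposition 1** Let $m$ be a power of two. There is a family of MDPs satisfying the assumptions of Corollary 1, with $d=m+1$, $A=2$ and $H=B=C=1$, such that every learner using at most $m^2/3$ episodes has expected suboptimality at least $1/(8\sqrt m)$ on some member.

**Proof:** Take $m$ equally likely states, actions $a=\pm1$, and $\Delta=1/(4\sqrt m)$. For a uniformly random $\xi\in\{\pm1\}^m$, let the mean reward be $\frac12+a\xi_s\Delta$. Let $W$ be an $m\times m$ Hadamard matrix with rows $W_s$. Put $\phi(s,a)=(1,aW_s)$ and $\chi=(r,0,\dots,0)$. The weight vector $(\frac12,\Delta W^T\xi/m)$ represents $Q^*$, and its $l_1$ norm is at most $\frac12+\Delta\sqrt m<1$.

Flipping one sign $\xi_s$ changes the law of $T\le m^2/3$ episodes by relative entropy at most $22\Delta^2T/m\le\frac12$. By Pinsker's inequality, the total variation distance is at most $\frac12$. At each state, the learner therefore chooses the wrong action with probability at least $\frac14$, and this costs $2\Delta$. ∎

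## 4 Comparison with Single-Feature Methods

Algorithm 2 keeps weights on pairs of features. We now show that scoring features one at a time is not enough.

**Definition 4:** A *selection learner* observes rewards, and observes states only through its *active* features. Initially no feature is active. In a *selection*, it specifies a score as a function of a feature's name and that feature's values on the states visited so far, for all actions. The inactive feature of highest score becomes active, with ties broken by name, and its past and future values are revealed. The learner may be randomized and may use unlimited computation.

This model includes greedy and active-set feature selection in the style of [KN09]. It also includes exponentiated-gradient methods that predict from features sampled according to their weights. It does not include exact computation with all $d$ weights, so the following is not a lower bound for every linear-cost method. It is related to the oracle separation of [GMR24b] and to the role of two-context regression in [RF25].

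**Theorem 3** For every selection learner that makes at most $n$ selections in $T$ episodes, there is an MDP with the following properties. It has two actions, $d$ features per stage, $C\le2$ and optimal value $1$. At each stage, $Q^*$ and $V^*$ are given by a single feature. Yet the probability that the learner ever receives a reward is at most $Hn/d+T2^{-H}$.

**Proof:** We may assume $n<d$. Choose indices $j_1,\dots,j_H$ independently and uniformly from $\{1,\dots,d\}$. A stage-$h$ state is a list of pairs of bits $(\ell_j,\alpha_j)_{j\le d}$. Feature $(h,j)$ has action value $\ell_j\mathbf 1\{a=\alpha_j\}$ and state value $\ell_j$ at stage $h$, and vanishes at other stages.

All $\alpha_j$ are independent fair bits. For $j\ne j_h$, the *decoy* bits $\ell_j$ are independent with mean $2^{1-h}$. The *planted* bit $\ell_{j_h}$ is $1$ exactly when, at every earlier stage $h'$, the action equaled $\alpha_{j_{h'}}$. A reward is paid at the end exactly when all $H$ actions were correct. Each stage has at most two next-state distributions, so $C\le2$. Feature $(h,j_h)$ gives $Q^*$ and $V^*$ at stage $h$.

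Let *run 0* be the learner's run with all planted features removed and all rewards set to zero. The real run agrees with it until a planted feature is selected or a reward is paid. The actions of run 0 are independent of the planted $\alpha$'s. The probability that they are all correct in some episode is thus at most $T2^{-H}$.

Generate the planted features from the actions of run 0. Condition on the indices, the decoys and the learner's randomness. The pairs $(\ell_{j_h},\alpha_{j_h})$ at a fixed stage $h$ are then independent across episodes and have exactly the decoy law.

Let *run $h$* be the run with zero rewards in which only this one planted feature is restored. Its $d$ stage-$h$ features are i.i.d. whatever $j_h$ is, and are independent of the other decoys and of the learner's randomness. Hence run $h$ is independent of $j_h$, and it selects $(h,j_h)$ with probability at most $n/d$.

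If the real run first departs from run 0 by selecting $(h,j_h)$, then run $h$ makes the same selection. A union bound proves the claim on average over the indices, and hence for some choice of them. ∎

With $H=\lceil\log_2d\rceil$, a selection learner needs $T+Hn\ge d/2$ to see a reward with probability $\frac12$. On the same MDPs, Corollary 1 gives a policy of expected value at least $0.9$ from $\mathrm{polylog}(d)$ episodes, in polynomial time.

## 5 Summary and Future Work

With finitely many actions and bounded pushforward coverability, a no-regret learner on pairs of features suffices for reinforcement learning with exploration. Only the action values and state values of the policy to be matched need to be representable. Entropic mirror descent then gives polynomial-time sparse Q-learning with logarithmic dependence on the number of features, and gradient ascent gives a dimension-free method for kernels.

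The dependence on $\epsilon$ in Corollary 1 is optimal, but we do not claim this for $H,B,C,A$, or for the exponent $7/8$ in Theorem 1. The analysis tolerates approximation error $BT^{-1/4}$, and a bound that degrades linearly with a larger error would be useful. It also remains to determine how far the cost per step can be reduced in the sparse case.
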